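# A Sharp Transition in the Reduced Form of Large Sparse Systems of Structural Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage methods for large systems of structural equations take the reduced form either to be sparse or to consist of many weak effects. We determine which reduced form a sparse cyclic system actually has. Let each of $p$ genes have on average $d$ randomly placed regulators, with symmetric random effects $w\in[-1,1]$. If $dE[w^2]<1$, the reduced form is approximately sparse, and we find its sparsity index. If $dE[w^2]>1$, almost every total effect that is not structurally zero is of order one. In that case the smallest singular value of the system is $O_P(1/p)$, and least squares on the true regulators needs no instruments to estimate the effects of regulators downstream of the feedback.

## 1. Introduction

A system of structural equations for $p$ endogenous variables, observed on $n$ individuals, has a structural form and a reduced form,
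$$\mathbf Y=\mathbf Y\Gamma+\mathbf X\Psi+\epsilon,\qquad\qquad \mathbf Y=\mathbf X\pi+\xi,\quad \pi=\Psi(I-\Gamma)^{-1}.\tag{1}$$
In genetical genomics, $\mathbf Y$ holds gene expressions, $\mathbf X$ holds the genotypes of cis-eQTL, and the sparse matrix $\Gamma$ holds regulatory effects. An entry of $\pi$ is the total effect of a genotype on a gene. It is a cis effect if the genotype belongs to that gene, and a trans effect otherwise.

The first stage of a two-stage method estimates $\pi$, so its design depends on what $\pi$ looks like. Belloni et al. (2012) and Lin et al. (2015) take the columns to be exactly or approximately sparse, and use the lasso. Chen et al. (2018) argue that a sparse network may induce many weak trans effects, and use ridge regression in their two-stage penalized least squares (2SPLS) method. Their theory keeps the singular values of $I-\Gamma$ away from zero. Later analyses of cyclic systems impose related conditions, such as $\|\Gamma\|_{op}<1$ (Hütter and Rigollet, 2019) or a bounded covariance spectrum (Oh et al., 2026).

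Chen et al. also simulate sparse networks with random effects. We ask which of these descriptions holds for such a network. The answer depends on one number, the *gain* $\rho=dE[w^2]$. When $\rho<1$, the columns of $\pi$ are approximately sparse and a typical trans effect is $o_P(p^{-1/2})$. When $\rho>1$, a typical nonzero trans effect is of the same order as the direct effect of a cis-eQTL. Thus, away from $\rho=1$, a dense reduced form never arises from many effects that are weak relative to the cis effects.

This is a question about the inverse of a non-symmetric random matrix with a bounded mean number of entries per row. The cavity method predicts that the spectrum of $\Gamma$ extends to radius $\sqrt\rho$ (Metz et al., 2019). Outside the spectrum, rigorous tools are available through characteristic polynomials (Bordenave et al., 2022; Coste, 2023), and we adapt them for $\rho<1$. Much less is known inside the spectrum. Rudelson and Tikhomirov (2019) proved the circular law for diverging degrees, and Sah et al. (2023) proved that a limiting spectral distribution exists for Bernoulli matrices of bounded mean degree. These global laws do not give the order of individual entries of the inverse. That scale is understood for dense matrices (Rudelson and Vershynin, 2008; Tao and Vu, 2010). To our knowledge, Theorem 4.2 is the first result to determine it at bounded mean degree.

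Section 2 states the network model, and Section 3 expresses the reduced form through paths. The main results are in Section 4, with proofs in the appendices. Section 5 applies them to the simulation designs of Chen et al., and Section 6 discusses what remains open.

## 2. The Random Network Model

When every gene has its own cis-eQTL, each row of $\pi$ is a multiple of a row of $(I-\Gamma)^{-1}$. We therefore take $\Psi=I$, so that $\pi=(I-\Gamma)^{-1}$. The following assumption holds throughout.

**Assumption N.** The diagonal of $\Gamma$ is zero, and its other entries are independent. Each is a copy of $w$ with probability $d/p$ and is zero otherwise. The variable $w$ is symmetric, satisfies $|w|\le1$, and has a bounded density. Both $d$ and the law of $w$ are fixed as $p\to\infty$.

Put $\rho(\theta)=dE|w|^\theta$, so that the gain is $\rho=\rho(2)\le d$. If $\Gamma_{ab}\ne0$, we write $a\to b$ and call $a$ a parent of $b$. We abbreviate "with probability tending to one" as w.h.p.

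For $d>1$, let $\zeta\in(0,1)$ solve $1-\zeta=e^{-d\zeta}$. Karp (1990) showed that, w.h.p., $(\zeta+o(1))p$ genes have $(\zeta+o(1))p$ descendants, and all others have $O(\log p)$. We call the former *upstream*. The same statement for ancestors defines the *downstream* genes. Moreover, w.h.p. there is a strongly connected component with $(\zeta^2+o(1))p$ genes.

For nonnegative random variables, $x\lesssim y$ means that $P(\varepsilon_px>y)\to0$ for every positive sequence $\varepsilon_p\to0$, that is, $x=O_P(y)$. A relation holds *on an event* if this probability tends to zero after intersecting with the event. The letter $C$ denotes constants that do not depend on $p$.

## 3. The Path View of the Reduced Form

For a set $F$ of edges, let $w_F$ be the product of their weights. Expanding the determinant and the cofactors gives Mason's (1956) formulas,
$$\det(I-\Gamma)=\sum_{\mathcal C}(-1)^{|\mathcal C|}w_{\mathcal C},\qquad \det(I-\Gamma)\,\pi_{ij}=\sum_{\gamma}\ \sum_{\mathcal C\cap\gamma=\emptyset}(-1)^{|\mathcal C|}w_\gamma w_{\mathcal C}.\tag{2}$$
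Here $\mathcal C$ runs over families of vertex-disjoint cycles, and $\gamma$ over self-avoiding paths from $i$ to $j$. Hence, almost surely, all principal minors of $I-\Gamma$ are nonzero, and $\pi_{ij}\ne0$ exactly when $i$ has a path to $j$.

The near ancestors of a gene form, in the limit, a Galton–Watson tree with Poisson($d$) offspring and independent edge weights. For a vertex $a$ of this tree, let $W_a$ be the product of the weights between $a$ and the root, and let $|a|$ be its depth. The next fact is standard (cf. Lyons and Pemantle, 1992).

**Proposition 3.1.** *If $\theta>0$ and $\rho(\theta)>1$, there is an integer $k$ such that $\sum_{|a|=kl}|W_a|^\theta\to\infty$ as $l\to\infty$, almost surely on survival.*

Taking $\theta=2$ suggests a change at $\rho=1$, but the tree gives the wrong picture of what follows. Since $\rho(\theta)<1$ for large $\theta$, a first-moment bound shows that every path between two given genes has polynomially small weight, at any gain. The tree thus suggests many weak effects. We show that they are instead of order one when $\rho>1$.

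## 4. Theoretical Properties

### 4.1 The Gain is Below One

**Theorem 4.1.** (Approximate Sparsity) *Suppose that $\rho<1$, and let $0<\theta\le2$.*

*a. If $\rho(\theta)<1$, then $\sum_i|\pi_{i1}|^\theta=O_P(1)$ and $\pi_{21}=O_P(p^{-1/\theta})$.*

*b. If $\rho(\theta)>1$, then $\sum_i|\pi_{i1}|^\theta\to\infty$ in probability on the event that gene 1 is downstream.*

For $d>1$, the sparsity index is therefore the root $\theta_*<2$ of $\rho(\theta)=1$. Under part a, keeping the $m$ largest entries of a column leaves a squared error of $O_P(m^{1-2/\theta})$, whatever the size of the system.

### 4.2 The Gain is Above One

The following is our main result.

**Theorem 4.2.** (Total Effects of Order One) *For every gain, $\pi_{12}=O_P(1)$. Suppose further that $\rho>1$. Let $\mathcal I$ and $\mathcal J$ be fixed disjoint sets of $s$ genes each. Let $\mathcal H$ be the event that all genes in $\mathcal I$ are upstream and all genes in $\mathcal J$ are downstream. Then $P(\mathcal H)\to\zeta^{2s}$, $P(\mathcal H^c,\ \det\pi_{\mathcal I\mathcal J}\ne0)\to0$, and*
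$$1\lesssim|\det\pi_{\mathcal I\mathcal J}|\lesssim1\qquad\text{on }\mathcal H .$$

With $s=1$, a typical nonzero trans effect jumps from $o_P(p^{-1/2})$ to order one as the gain crosses one. The next theorem gives the consequences for the first stage.

**Theorem 4.3.** *Suppose that $\rho>1$, and let $\varepsilon_p\to0$ be any positive sequence.*

*a. On the event that gene 1 is downstream, $(\zeta+o_P(1))p$ entries of its column satisfy $\varepsilon_p<|\pi_{i1}|<1/\varepsilon_p$. On that event, for fixed $\delta\in(0,\zeta)$, the squared distance from the column to the vectors with at most $(\zeta-\delta)p$ nonzero entries is $\gtrsim p$.*

*b. The smallest singular value of $I-\Gamma$ is $O_P(1/p)$.*

*c. $\liminf_p P(\pi_{11}<0)>0$. Thus the total effect of a cis-eQTL on its own gene can have the opposite sign to its direct effect.*

The same amplification helps the second stage. We describe the sample as follows.

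**Assumption S.** The entries of $\mathbf X$ are bounded by a constant. The entries of $\epsilon$ are independent $N(0,\sigma^2)$ variables, independent of $(\mathbf X,\Gamma)$, with $\sigma>0$ fixed.

**Theorem 4.4.** (Estimation without Instruments) *Suppose that $\rho>1$ and Assumption S holds. Let $\mathcal A$ be the set of parents of gene 1, and let $\tilde\gamma$ be the ordinary least squares coefficients of $\mathbf Y_1$ on $\mathbf Y_{\mathcal A}$. For any sequence of sample sizes, on the event $n\ge|\mathcal A|$,*
$$\max\{|\tilde\gamma_a-\Gamma_{a1}|:\ a\in\mathcal A\text{ downstream}\}=O_P(p^{-1/2}).$$

Here an empty maximum is zero. Ordinary least squares is generally inconsistent in a fixed cyclic system. In a large system with gain above one, it estimates these coefficients accurately even when $n$ stays bounded. The theorem takes the regulators as known and does not address their selection.

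## 5. The Simulation Designs

Chen et al. draw regulatory effects uniformly from $(-1,-0.5)\cup(0.5,1)$, with a mean of one or three regulators per gene. We read their cyclic designs as instances of Assumption N. Then $E[w^2]=7/12$, and the transition occurs at $d=12/7$.

Their sparse design has $d=1$, so Theorem 4.1.a applies with every $\theta\in(0,2]$. Their dense design has $d=3$, $\rho=7/4$ and $\zeta\approx0.94$. In the limit, about 88% of its total effects are of order one. This supports their decision not to select instruments in that design.

It also places that design outside their theory. Their Assumption B′ bounds the singular values of $I-\Gamma$ from below, and it fails by a factor of order at least $p$. The norm $\|\pi\|_1$, which multiplies their error bound, is also of order at least $p$.

The transition requires feedback. Suppose instead that the genes are ordered and each forward edge appears with probability $2d/p$. The expected number of paths into a gene is then at most $\sum_l\binom pl(2d/p)^l\le e^{2d}$. Acyclic reduced forms are therefore asymptotically sparse for every $d$, although this bound is uninformative at $d=3$ and $p=300$.

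## 6. Discussion

Sparsity of the network does not decide whether the reduced form is sparse. Nor does the number of nonzero total effects: for $1<d<12/7$ in the design above, a positive fraction of them are nonzero, yet the columns are approximately sparse. In this model the deciding quantity is the gain, and the gains that make the columns dense also make the system nearly singular.

Three questions remain open. We do not treat $\rho=1$ beyond the bound $\pi_{12}=O_P(1)$. We do not prove a lower bound on the smallest singular value to match Theorem 4.3.b. Finally, we determine the order of the total effects but not their limit law. The dense Gaussian case suggests Cauchy variables with gene-specific scales, which we leave as a conjecture.

## Appendix A: Preliminaries and Proof of Proposition 3.1

**Proof of Proposition 3.1.** Note that $d\ge\rho(\theta)>1$. The expected sum over generation $k$ is $\rho(\theta)^k$, and vertices with $|W_a|^\theta<d^{-k}$ contribute at most one to it. Split $[d^{-k},1]$ into $O(k)$ dyadic intervals. For large $k$ we find $y\in(0,1]$ such that
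$$y\mu>1,\qquad \mu=E\,\#\{|a|=k:|W_a|^\theta\ge y\}.$$
Keeping such vertices every $k$ generations gives a branching process with mean $\mu>1$ and finite variance. With positive probability its $l$-th generation grows like $\mu^l$, and then the sum is at least a positive multiple of $(y\mu)^l$. On survival the generation sizes of the original tree diverge. Hence, almost surely, some vertex at a depth divisible by $k$ starts such a process. ∎

We use two small-ball bounds. For independent uniform signs $\sigma_a$ and real numbers $z_a$, the inequality of Esseen (1968) gives
$$\sup_xP\Big(\Big|\sum_a\sigma_az_a-x\Big|\le3\Big)\le C\Big(\sum_a\min(1,z_a^2)\Big)^{-1/2}.\tag{3}$$

**Lemma 1.** *Fix $m$, and let $\|f\|$ be the largest absolute coefficient of a nonzero multilinear polynomial $f$ in $m$ independent copies of $w$. Then $\sup_fP(|f|\le\varepsilon\|f\|)\to0$ as $\varepsilon\to0$.*

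**Proof.** Otherwise, compactness of $\{\|f\|=1\}$ gives a nonzero polynomial that vanishes with positive probability. This is impossible because $w$ has a density. ∎

**Deleting genes.** For a set $U$, let $\Gamma^U$ be the network with $U$ deleted, and write $S=(I-\Gamma^U)^{-1}$. Block inversion gives
$$\pi_{UU}^{-1}=I-\Gamma_{UU}-\Gamma_{UU^c}S\,\Gamma_{U^cU},\qquad \Delta:=\frac{\det(I-\Gamma)}{\det(I-\Gamma^U)}=\det\pi_{UU}^{-1},\tag{4}$$
where $\pi_{UU}^{-1}$ is the inverse of the block $\pi_{UU}$. If $U=\{h\}$, put $c_a=\Gamma_{ah}$ and $r_b=\Gamma_{hb}$. Then $\Delta=1-r^TSc$ and, for $i,j\ne h$,
$$\pi_{hh}=\frac1\Delta,\qquad\pi_{ih}=\frac{(Sc)_i}\Delta,\qquad \pi_{ij}=S_{ij}+\frac{(Sc)_i(r^TS)_j}{\Delta}.\tag{5}$$

**Exploration.** Fix finitely many *roots*, finitely many other genes called *spectators*, and a depth $L\ge1$. Explore from each root either forward or backward. Let $U$ contain the genes reached in fewer than $L$ steps, and call those at distance exactly $L$ the *leaves*. Reveal all edges that meet $U$, and call their endpoints outside $U$ the *ports*. The leaves are among the ports. We use two standard facts.

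(E1) The number of revealed edges is $O_P(1)$. W.h.p. they form a forest with one tree per root, they meet no spectator, and each port meets exactly one of them. The explored weighted trees converge in total variation to independent Galton–Watson trees cut at depth $L$.

(E2) Given the revealed edges, their weights are independent copies of $w$, independent of $\Gamma^U$. The entries of $\Gamma^U$ keep their original independent laws. In particular, the ports and spectators are exchangeable genes of $\Gamma^U$.

Given $U$, the law of $\Gamma^U$ is that of $\Gamma$ conditioned on $|U|$ specified genes being isolated. For bounded $|U|$, that event has probability bounded away from zero. So any w.h.p. statement or relation $\lesssim$ for fixed genes of $\Gamma$ also holds for ports and spectators of $\Gamma^U$. Lemma 1 applies to polynomials in the revealed weights, conditionally on $\Gamma^U$.

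**Lemma 2.** *Fix $m\ge0$. Choose $h$ uniformly, and condition $\Gamma$ on $h$ having exactly $m$ parents and $m$ children. The resulting law of $\Gamma$ is within $o(1)$ of the original law in total variation.*

**Proof.** Let $N$ count the genes with these degrees. The new law has density $N/EN$. The degrees of two given genes are asymptotically independent Poisson variables, so $N/EN\to1$ in $L^2$. ∎

By symmetry, $h$ may be taken fixed when we consider a statistic invariant under relabeling, or finitely many entries of $\pi$ not involving $h$. Comparing a system with itself after adding one vertex is the cavity idea, as in Aizenman et al. (2003). Here we exploit the freedom to give that vertex a large degree.

## Appendix B: Proof of Theorem 4.1

a. Put $D=\det(I-\Gamma)$ and $Z=\sum_{\mathcal C}w_{\mathcal C}^2$. At most $p^l$ cycle families cover $l$ genes, so $EZ\le1/(1-\rho)$.

Let $E_s$ average over the signs of the weights. The terms in (2) have distinct edge sets and are therefore orthogonal under $E_s$. Hence
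$$E_s|D\pi_{i1}|^\theta\le\big(E_s|D\pi_{i1}|^2\big)^{\theta/2}\le\Big(Z\sum_\gamma w_\gamma^2\Big)^{\theta/2}\le Z^{\theta/2}\sum_\gamma|w_\gamma|^\theta,$$
where $\gamma$ runs over paths from $i$ to 1. Summing over $i$ gives
$$E\Big[(D^2/Z)^{\theta/2}\sum_i|\pi_{i1}|^\theta\Big]\le\sum_{l\ge0}\rho(\theta)^l<\infty .$$
The $p-1$ terms with $i\ne1$ have equal expectations. Both claims thus follow once we show that $1\lesssim|D|$.

Let $D_L$ be the part of $D$ that uses only cycles of length at most $L$. Then $E(D-D_L)^2\le\rho^{L+1}/(1-\rho)$. For fixed $L$, these cycles are w.h.p. disjoint, in which case $D_L=\prod_F(1-w_F)$, with one factor for each such cycle $F$.

By symmetry and the bounded density,
$$|E\log(1-tw)|+E\log^2(1-tw)\le Ct^2\qquad(|t|\le1).$$
Given a graph whose short cycles are disjoint, we obtain $E|\log D_L|\le C(1+N)$, where $N=\sum_F(Ew^2)^{|F|-1}$. Also $EN\le d/(1-\rho)$. For small $\varepsilon$, therefore,
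$$\limsup_pP(|D|\le\varepsilon)\le\frac{C}{\log(1/2\varepsilon)}+\frac{\rho^{L+1}}{(1-\rho)\varepsilon^2},$$
with $C$ independent of $L$. Let $L\to\infty$ and then $\varepsilon\to0$.

b. Explore backward from gene 1. By part a with $\theta=2$, the entries of $S$ between distinct ports are $o_P(1)$. Then (4) gives $\pi_{a1}=W_a+o_P(1)$ for all $a\in U$. The depth is arbitrary, so Proposition 3.1 completes the proof. ∎

## Appendix C: Proof of the Upper Bound in Theorem 4.2

We first show that the effects on the parents of a gene rarely cancel. The statement is in the spirit of the no-gaps delocalization of Rudelson and Vershynin (2016). Our proof is a change of variables of Kac–Rice type, and it holds for every gain.

**Lemma 3.** *For fixed $L$, the maximum of $|\pi_{1u}|$ over genes $u$ with a path of length at most $L$ to gene 2 is $\lesssim|\pi_{12}|$.*

**Proof.** Let $\kappa_j$ be the number of parents of $j$. W.h.p., $\sum_j\kappa_j\le2dp$ and every family of disjoint cycles has at most $Cp/\log p$ members. The latter holds because, for small $\delta$, the expected number of cycles shorter than $\delta\log p$ is $O(\sqrt p)$. Fix such a graph, leaving the weights random. Every minor of $I-\Gamma$ is then at most $\prod_j(1+\kappa_j)\le e^{2dp}$ in absolute value.

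Let $V$ be the set of descendants of gene 1 other than itself, and put $v_j=\pi_{1j}/\pi_{11}$. Then $v_1=1$, $v$ vanishes outside $V\cup\{1\}$, and
$$v_j=\sum_bv_b\Gamma_{bj},\qquad 0<y_j:=\frac{|v_j|}{\max_{b\to j}|v_b|}\le\kappa_j\qquad(j\in V).\tag{6}$$

*A crude bound.* Each $v_j$ with $j\in V$ is a ratio of cofactors. These are nonzero multilinear polynomials $f$ with integer coefficients and degree at most $p$. For real $g$ and $g'\ne0$, we have $E|g+wg'|^{-1/2}\le C|g'|^{-1/2}$. Induction on the degree gives $E|f|^{-1/2}\le C^p$. So the event
$$\mathcal E=\{\,|\log|v_j||\le p^2\text{ for all }j\in V\,\}$$
holds w.h.p.

*A change of variables.* Choose a parent $a(j)\in V\cup\{1\}$ for each $j\in V$. There are at most $e^{2dp}$ choices. Let $\mathcal E_a$ be the part of $\mathcal E$ on which each $a(j)$ attains the maximum in (6). Fix all weights except $t_j=\Gamma_{a(j)j}$. On $\mathcal E_a$, the vector $t$ is recovered from $v$ by
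$$t_j=\Big(v_j-\sum_{b\ne a(j)}v_b\Gamma_{bj}\Big)\Big/v_{a(j)},\qquad \frac{\partial t_j}{\partial v_b}=\frac{(I-\Gamma)_{bj}}{v_{a(j)}}\quad(b\in V).$$
The absolute Jacobian is at most $e^{2dp}/\prod_j|v_{a(j)}|$, and the density of $t$ is at most $C^p$. Hence
$$E\Big[1_{\mathcal E_a}\prod_{j\in V}y_j^{-1/2}\Big]\le C^p\int\prod_{j\in V}y_j^{1/2}\,1\{y_j\le\kappa_j,\ |\log|v_j||\le p^2\}\,\frac{dv_j}{|v_j|},$$
where $y_j=|v_j/v_{a(j)}|$ inside the integral.

The cycles of the map $a$ are disjoint cycles of the network. Let $V_0$ contain one gene from each, so that $|V_0|\le Cp/\log p$. Iterating $a$ leads every gene of $V$ to $V_0\cup\{1\}$. We can therefore pass from the variables $\log|v_j|$ to
$$(\log|v_j|)_{j\in V_0},\qquad(\log y_j)_{j\in V\setminus V_0}$$
by a triangular map with unit diagonal.

The signs of the $v_j$ contribute at most $2^p$. Each $j\notin V_0$ contributes at most $\int_0^{\kappa_j}y^{-1/2}dy=2\sqrt{\kappa_j}$. Each $j\in V_0$ contributes at most $2p^2\sqrt{\kappa_j}$. Since $p^{2|V_0|}\le C^p$, the integral is at most $C^p$.

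*Counting cancellations.* Sum over $a$ and apply Markov's inequality. W.h.p., $\sum_{j\in V}\log(1/y_j)\le Cp$. The negative terms total at least $-2dp$ by (6).

For $K>1$, call $j$ *bad* if $j=1$, or if $j\in V$ and $y_j<1/K$. W.h.p. at most $1+Cp/\log K$ genes are bad. Let $N_u$ count the genes reached from $u$ in at most $L$ steps. Then $EN_u^2$ is bounded for fixed $L$, and
$$\sum_{u\text{ bad}}N_u\le(\#\text{bad})^{1/2}\Big(\sum_uN_u^2\Big)^{1/2}.$$
By exchangeability of genes $2,\dots,p$, gene 2 is within $L$ steps of a bad gene with probability at most $C(\log K)^{-1/2}+o(1)$. If it is not, then $|v_u|\le K^L|v_2|$ for every $u$ in the statement. ∎

We now prove that $\pi_{12}=O_P(1)$, which also bounds every minor in Theorem 4.2.

First condition on a gene $h$ having exactly two parents $a,a'$ and one child $b$. This event has probability bounded away from zero, so Lemma 3 still gives $|\pi_{ia}|\lesssim|\pi_{ih}|$ for a fixed $i\ne h$. By (5),
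$$\Delta\pi_{ih}=c_aS_{ia}+c_{a'}S_{ia'},\qquad \Delta\pi_{ia}=S_{ia}-r_bc_{a'}(S_{ia}S_{ba'}-S_{ia'}S_{ba}).$$
Since $1\lesssim|r_bc_{a'}|$, we conclude that
$$|S_{ia}S_{ba'}-S_{ia'}S_{ba}|\lesssim|S_{ia}|+|S_{ia'}|.\tag{7}$$
The matrix $S$ is independent of the edges at $h$. So (7) holds for any four distinct fixed genes of $\Gamma^{\{h\}}$, without conditioning.

Next condition on $h$ having a set $A$ of $m$ parents and a set $B$ of $m$ children. W.h.p. these sets are disjoint and avoid genes 1 and 2. By (5),
$$\pi_{12}=\frac{S_{12}-\sum_{a,b}c_ar_b\,(S_{12}S_{ba}-S_{1a}S_{b2})}{1-\sum_{a,b}c_ar_bS_{ba}} .$$
Let $M$ be the largest absolute entry of $S$ on $(B\cup\{1\})\times(A\cup\{2\})$, and let $M_0$ be the largest on $B\times A$. The absolute numerator is $\lesssim M$ by (7). The absolute denominator is $\gtrsim\max(1,M_0)$ by Lemma 1.

The rows of this submatrix are exchangeable, and so are its columns. A maximizing position, with ties broken at random, is therefore uniform. Hence $M=M_0$ with probability at least $(m/(m+1))^2-o(1)$. Lemma 2 removes the conditioning and gives
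$$\lim_{K\to\infty}\limsup_pP(|\pi_{12}|>K)\le\frac2{m+1}.$$
Since $m$ is arbitrary, the bound follows. ∎

## Appendix D: Proof of the Lower Bound in Theorem 4.2

Throughout this appendix, $\rho>1$. We prove three lemmas and then the theorem.

**Lemma 4.** *In any exploration, $|S_{ij}|\lesssim|\pi_{ij}|$ for distinct spectators $i,j$. If we explore forward from $\mathcal I$ and backward from $\mathcal J$, then*
$$\max_{B,A}|\det S_{BA}|\lesssim|\det\pi_{\mathcal I\mathcal J}|,$$
*where $B$ contains one leaf of each root in $\mathcal I$, and $A$ contains one leaf of each root in $\mathcal J$.*

**Proof.** By (4), (E1) and Appendix C, $\Delta=O_P(1)$. By Jacobi's identity, $\det(I-\Gamma)\det\pi_{\mathcal I\mathcal J}$ is a minor of $I-\Gamma$, up to sign. So $\Delta\det\pi_{\mathcal I\mathcal J}$ is multilinear in the revealed weights, and the same holds for $\Delta\pi_{ij}$.

The constant coefficient of $\Delta\pi_{ij}$ is $S_{ij}$. For the minor, set all revealed weights to zero except those on the $2s$ paths joining the roots to the chosen leaves. Then $\Delta=1$, and $\pi_{\mathcal I\mathcal J}$ is $S_{BA}$ with its rows and columns multiplied by the path weights. Thus $\pm\det S_{BA}$ is a coefficient. Both claims follow from Lemma 1. ∎

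Let $F(\Gamma)$ be the average of $\min(1,|\pi_{ij}|)$ over all pairs $i\ne j$.

**Lemma 5.** $1\lesssim F(\Gamma)$.

**Proof.** Suppose not. Along a subsequence, there are $\varepsilon_p\to0$ such that $\mathcal V=\{F(\Gamma)\le\varepsilon_p\}$ has probability bounded away from zero. This event is invariant under relabeling. We will show that
$$P(\mathcal V,\ |\pi_{13}|\ge|\pi_{12}|>0)\to0.\tag{8}$$
Interchanging genes 2 and 3 then gives $P(\mathcal V,\ \pi_{12}\pi_{13}\ne0)\to0$. But, given $\mathcal V$, genes 1, 2 and 3 all lie in the giant strongly connected component with probability tending to $\zeta^6$. This is a contradiction.

To prove (8), explore backward from gene 2 to depth $L$, with spectators $1,3,4,5$. Let $A$ be the set of leaves.

*Feedback is negligible on $\mathcal V$.* On $\mathcal V$ we have $\pi_{45}=o_P(1)$, and hence $S_{45}=o_P(1)$ by Lemma 4. Symmetry among the genes other than the root gives $E[1_{\mathcal V}F(\Gamma^U)]\to0$. So, apart from probability $o(1)$, $\mathcal V$ is contained in an event $\{F(\Gamma^U)\le\varepsilon_p'\}$ with $\varepsilon'_p\to0$. This last event is invariant under relabeling of $\Gamma^U$. By (E2), all entries of $S$ between distinct ports and spectators are $o_P(1)$ on it, and hence on $\mathcal V$.

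On the event in (E1), the identity $\pi=I+\pi\Gamma$ gives
$$\pi_{12}=\sum_{a\in A}W_a\pi_{1a},\qquad \pi_{1l}=S_{1l}+\sum_{u\in U}\sum_{b\notin U}\pi_{1u}\Gamma_{ub}S_{bl}\quad(l\notin U).$$
For $l\in A\cup\{3\}$, each $b$ in the last sum is a port different from $l$. Lemma 3 gives $\max_{u\in U}|\pi_{1u}|\lesssim|\pi_{12}|$. Therefore, on $\mathcal V$,
$$\sum_{a\in A}W_aS_{1a}=(1+o_P(1))\,\pi_{12},\qquad \pi_{13}=S_{13}+o_P(1)\,\pi_{12}.$$
The probability in (8) is thus at most
$$P\Big(A\ne\emptyset,\ \Big|\sum_{a\in A}W_aS_{1a}\Big|<3|S_{13}|\Big)+o(1).\tag{9}$$

*The tree amplifies.* By (E2), the values $S_{13}$ and $S_{1a}$, $a\in A$, are a uniform sample from the off-diagonal entries of row 1 of $S$, independent of the tree weights. At a cost of $o(1)$, we may sample with replacement. The event in (9) requires $S_{13}\ne0$, which we now assume.

Let $\varphi$ be the fraction of those entries with absolute value at least $|S_{13}|$. Then $P(\varphi\le\delta)\le\delta$. Put
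$$T=\sum_{a\in A}W_a^2,\qquad T'=\sum_{a\in A}W_a^2\,1\{|S_{1a}|\ge|S_{13}|\}.$$
Given the weighted tree and $\varphi$, the variable $T'$ has mean $\varphi T$ and variance at most $\varphi T$. So $T'<\varphi T/2$ has conditional probability at most $4/(\varphi T)$.

The signs of the $W_a$ are independent and uniform, because each leaf has its own edge. Apply (3) with $z_a=|W_aS_{1a}/S_{13}|$. Since $|W_a|\le1$, we have $\sum_a\min(1,z_a^2)\ge T'$. For any $\delta,K>0$, expression (9) is therefore at most
$$\delta+P(0<T\le K)+\frac4{\delta K}+\frac C{\sqrt{\delta K}}+o(1).$$
Let $p\to\infty$. Then let $L\to\infty$ along the depths in Proposition 3.1, which removes the second term. Finally let $K\to\infty$ and $\delta\to0$. This proves (8). ∎

By Appendix C, the arrays $(\pi_{2i-1,2j})_{i,j\ge1}$ are tight in the product topology. Let $Q$ be any subsequential limit in distribution. Its law is invariant under separate permutations of rows and columns. By Aldous (1981), it is a mixture of such arrays in which blocks on disjoint rows and columns are independent. By Lemma 2 with $m=0$, applied repeatedly, the corresponding array of $S$ has the same limit $Q$ when a bounded number of genes is deleted.

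**Lemma 6.** *Almost surely, $Q$ has infinite rank.*

**Proof.** Given the network up to relabeling, $\pi_{12},\pi_{34},\dots$ are asymptotically independent draws from its off-diagonal entries. Lemma 5 therefore shows that $Q\not\equiv0$ almost surely. By the mixture representation, there is a random $\eta>0$ with $|Q_{bb}|\ge\eta$ for infinitely many $b$.

Let $c_a,r_b$ be fresh copies of $w$, and put $\Delta_m=1-\sum_{a,b\le m}r_bQ_{ba}c_a$. We claim that
$$|\Delta_m|\to\infty\quad\text{in probability}.\tag{10}$$
Condition on $Q$, and let $z_b=r_b\sum_{a\le m}Q_{ba}c_a$. If $b\le m$ and $|Q_{bb}|\ge\eta$, the bounded density gives $P(|z_b|\le\delta\eta)\le\psi(\delta)$. Here $\psi(\delta)\to0$ as $\delta\to0$, uniformly in $b$ and $m$. With probability at least $1-2\psi(\delta)$, half of these indices have $|z_b|>\delta\eta$. Their number diverges with $m$. Applying (3) to the signs of the $r_b$, at any fixed scale, proves (10).

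Since $\Delta_m\ne0$ almost surely, Lemma 2 and (5) pass to the limit. They show that the array
$$Q'_{ij}=Q_{ij}+\Delta_m^{-1}\Big(\sum_{a\le m}Q_{ia}c_a\Big)\Big(\sum_{b\le m}r_bQ_{bj}\Big),\qquad i,j>m,$$
has the law of $Q$ after shifting the indices. Clearly $\operatorname{rank}Q'\le\operatorname{rank}Q$. The two ranks have the same law, so they are almost surely equal.

Fix $1\le k<\infty$. On $\{\operatorname{rank}Q=k\}$, write $Q_{ij}=u_i^Tv_j$ with $u_i,v_j\in\mathbb R^k$. Put $\bar u=\sum_{b\le m}r_bu_b$ and $\bar v=\sum_{a\le m}c_av_a$. Then
$$Q'_{ij}=u_i^T\big(I+\bar v\bar u^T/\Delta_m\big)v_j,\qquad\det\big(I+\bar v\bar u^T/\Delta_m\big)=1/\Delta_m .$$
So every $k\times k$ minor is divided by $\Delta_m$.

Let $G$ be the leading $k\times k$ minor of $Q$ times the indicator of $\{\operatorname{rank}Q=k\}$. We have shown that $G$ has the law of $G_m/\Delta_m$, where $G_m$ itself has the law of $G$. By (10), $G=0$ almost surely. By exchangeability, all $k\times k$ minors vanish on $\{\operatorname{rank}Q=k\}$, so this event is null. ∎

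We can now finish the proof of Theorem 4.2. Fix $\varepsilon_p\to0$, and pass to any subsequence along which $Q$ exists. Consider the consecutive $s\times s$ diagonal blocks of $Q$. Within each mixture component they are independent and identically distributed. They have positive probability of being nonsingular, since otherwise the rank would be less than $s$. Given $\delta>0$, choose $N$ so that one of the first $N$ blocks is nonsingular with probability at least $1-\delta$.

Explore forward from $\mathcal I$ and backward from $\mathcal J$. For large $L$, all $2s$ trees have at least $N$ leaves with limiting probability at least $\zeta^{2s}-\delta$. On that event, form $N$ disjoint choices $(B,A)$ as in Lemma 4. By (E2), their matrices $S_{BA}$ converge jointly to the first $N$ blocks of $Q$. Lemma 4, followed by $\delta\to0$, gives
$$\liminf_pP(|\det\pi_{\mathcal I\mathcal J}|>\varepsilon_p)\ge\zeta^{2s}.$$
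Every subsequence has a further subsequence of this kind, so the inequality holds along the full sequence.

If a gene in $\mathcal I$ is not upstream, it has $O(\log p)$ descendants. W.h.p. none of them is in $\mathcal J$, and its row of $\pi_{\mathcal I\mathcal J}$ is zero. The same holds for columns. Thus $P(\mathcal H^c,\ \det\pi_{\mathcal I\mathcal J}\ne0)\to0$.

Finally, on $\mathcal H$ all $2s$ trees reach every fixed depth w.h.p., so $\limsup_p P(\mathcal H)\le\zeta^{2s}$. These three facts show that $\mathcal H$ and $\{|\det\pi_{\mathcal I\mathcal J}|>\varepsilon_p\}$ agree apart from probability $o(1)$, and that both have limiting probability $\zeta^{2s}$. ∎

## Appendix E: Proof of Theorem 4.3

a. By Theorem 4.2 and exchangeability, the expected number of nonzero entries of the column with absolute value outside $(\varepsilon_p,1/\varepsilon_p)$ is $o(p)$. A downstream gene has $(\zeta+o(1))p$ nonzero entries, which proves the first claim. A vector supported on at most $(\zeta-\delta)p$ indices then misses at least $\delta p/2$ entries exceeding $\varepsilon_p$ in absolute value. Since $\varepsilon_p$ is arbitrary, the second claim follows.

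b. Condition on $h$ having $m$ parents and $m$ children. With probability at least $1-2(1-\zeta)^m-o(1)$, some parent $a$ is downstream and some child $b$ is upstream in $\Gamma^{\{h\}}$. On that event, part a and its transpose give
$$\Lambda:=\|S_{\cdot a}\|_2\,\|S_{b\cdot}\|_2\gtrsim p.$$
Let $x$ and $z$ be the unit vectors along this column and this row, with zero in coordinate $h$. By (5),
$$\Delta\,x^T\pi z=(x^TSz)(1-r^TSc)+(x^TSc)(r^TSz).$$
As a polynomial in $(c,r)$, this has constant coefficient $x^TSz$. Its coefficient of $c_ar_b$ is $\Lambda-(x^TSz)S_{ba}$. One of the two is at least $\Lambda/(1+|S_{ba}|)$ in absolute value.

Both $S_{ba}$ and $\Delta$ are $O_P(1)$, so Lemma 1 gives $\|\pi\|_{op}\gtrsim p$ on that event. Apply Lemma 2 and let $m\to\infty$.

c. Take any subsequence along which $Q$ exists. The variable $1-\Delta_m$ is symmetric, so (10) gives $P(\Delta_m<0)\ge1/3$ for some $m$. Conditionally on gene 1 having $m$ parents and $m$ children, $1/\pi_{11}$ converges in law to $\Delta_m$ by (5). The conditioning event has positive limiting probability. Hence $P(\pi_{11}<0)$ cannot tend to zero along any subsequence. ∎

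## Appendix F: Proof of Theorem 4.4

Take $h=1$ in (5), and let $\mathcal A^+$ be the parents that are downstream in $\Gamma^{\{1\}}$. The other parents have $O(\log p)$ ancestors there, and w.h.p. none of those ancestors is a child of gene 1. So w.h.p. $\mathcal A^+$ is also the set of downstream parents in $\Gamma$.

Let $\mathcal R$ be the set of rows of $S$ on which all columns in $\mathcal A\setminus\mathcal A^+$ vanish. It omits $O_P(\log p)$ rows. Since $|\mathcal A|=O_P(1)$, it suffices to treat each fixed value $s=|\mathcal A^+|\ge1$.

Partition the rows of $S$ into blocks of size $s$, in label order and ignoring the remainder. A fraction $\zeta^s+o_P(1)$ of the blocks consist of upstream genes. Fix $\varepsilon_p\to0$. By Theorem 4.2, all but $o_P(p)$ of these blocks form, with the columns $\mathcal A^+$, a matrix whose smallest singular value exceeds $\varepsilon_p$. Summing over the blocks inside $\mathcal R$ gives, uniformly in $z'\in\mathbb R^{\mathcal A}$,
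$$\|S_{\cdot\mathcal A}z'\|_2\gtrsim\sqrt p\,\|z'_{\mathcal A^+}\|_2.\tag{11}$$

Put $x=S_{\cdot\mathcal A}^Tr$, and regard $c$ as a vector in $\mathbb R^{\mathcal A}$. Then $\|x\|_2=O_P(1)$, and w.h.p. $x$ vanishes outside $\mathcal A^+$. By (5), the vector $\pi_{\cdot\mathcal A}z$ with its first row removed equals $S_{\cdot\mathcal A}z'$, where
$$z'=z+c\,x^Tz/\Delta,\qquad\text{or equivalently}\qquad z=z'-c\,x^Tz'.$$
Thus $\|z_{\mathcal A^+}\|_2\lesssim\|z'_{\mathcal A^+}\|_2$, uniformly in $z$. For $a\in\mathcal A^+$, let $D_a$ be the distance from $\pi_{\cdot a}$ to the span of the other columns of $\pi_{\cdot\mathcal A}$. Taking $z_a=1$ in the last bound and using (11) gives $D_a\gtrsim\sqrt p$.

We have $\mathbf Y=(\mathbf X+\epsilon)\pi$. Given $\mathbf X$, $\Gamma$ and $\mathbf Y_{\mathcal A\setminus\{a\}}$, the vector $\mathbf Y_a$ is Gaussian with covariance $\sigma^2D_a^2I_n$. Let $e_a$ be its residual after projection on $\mathbf Y_{\mathcal A\setminus\{a\}}$. Then $\|e_a\|_2^2$ is stochastically at least $\sigma^2D_a^2\chi^2_{n-|\mathcal A|+1}$. As $n-|\mathcal A|+1\ge n/|\mathcal A|$, we obtain $\|e_a\|_2\gtrsim\sqrt{np}$.

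The structural equation for gene 1 and the Frisch–Waugh formula now give
$$|\tilde\gamma_a-\Gamma_{a1}|=\frac{|e_a^T(\mathbf X_1+\epsilon_1)|}{\|e_a\|_2^2}\le\frac{\|\mathbf X_1+\epsilon_1\|_2}{\|e_a\|_2}\lesssim p^{-1/2}.\qquad∎$$
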